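# PENALIZED LIKELIHOOD HAZARD ESTIMATION: THE LIMIT OF UNDERSMOOTHING FOR THE BASELINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The best worst-case rate is determined for the baseline of a proportional hazard model fitted by the penalized likelihood method of Gu (1996). The covariate penalty has eigenvalues of order $\nu^r$, $r>1$, and eigenfunctions that are bounded on average. Entry and censoring may depend on the covariate in any way that keeps the at-risk probability bounded below. With the best nonrandom smoothing parameters, the truncated symmetrized Kullback-Leibler risk of a cubic spline baseline has exact order $n^{-4/5}+n^{-2r/(r+2)}$, whereas the minimax rate is $n^{-4/5}$. For a Gompertz baseline, $n^{-1}$ replaces $n^{-4/5}$. The method is thus suboptimal exactly when $r<4/3$ and $r<2$, respectively. For periodic fractional splines with $1<r<2$, one fixed distribution forces the term $n^{-2r/(r+2)}$, up to logarithms, for all smoothing parameters simultaneously. This example also covers penalized partial likelihood followed by Breslow's estimate.

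*Key words and phrases:* Baseline hazard, incidental parameter, left-truncation, lower bound, oracle rate, undersmoothing.

## 1. Introduction

In a follow-up study, an item with covariate $U$ comes under observation at time $Z$ and is watched until it fails or is censored. The proportional hazard model writes its log hazard as $f(t)+g(u)$. Gu (1996) estimated $f$ and $g$ jointly by penalized full likelihood, as one case of a modular construction that allows any covariate domain and a smoothing parameter for each term. For a penalty with eigenvalues of order $\nu^r$, $r>1$, he obtained the squared error bound $O_p(\lambda+n^{-1}\lambda^{-1/r})$, which is $O_p(n^{-r/(r+1)})$ at best. See also Gu (2013, Chapter 9), and Underwood et al. (2025) for upper and lower bounds on the relative risk.

This rate is set by the roughest term, and is slow when the covariate has several dimensions. One would like to improve it for the baseline, ideally to the oracle rate available when $g$ is known.

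In additive regression such an improvement is possible. Van de Geer and Muro (2014) proved it for penalized least squares under a smoothness condition on the design. Wahl (2014) showed that undersmoothed least squares needs no such condition: in the present notation, a twice differentiable component is estimated at the rate $n^{-4/5}$ whenever $r>4/5$. Kernel estimates of hazard components were studied under smoothness conditions by Linton, Nielsen and van de Geer (2003) and Hiabu et al. (2021).

This article finds how far undersmoothing can take penalized likelihood. Under the eigenvalue, eigenfunction and at-risk conditions of Section 2, and with nonrandom smoothing parameters, the worst-case cost of not knowing $g$ can be lowered from $n^{-r/(r+1)}$ to $n^{-2r/(r+2)}$, and no further. The obstacle belongs to the method, since another estimate attains the oracle rate for every $r>1$.

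Two biases are responsible. With $d$ degrees of freedom for $g$, the unfitted part of $g$ can be confounded with the entry time, which tilts the baseline by $d^{-r/2}$. Also, an early failure raises its own fitted risk, which tilts it by $d/n$. The latter is an incidental parameter bias (Neyman and Scott (1948)). Biases of this order in two-step estimation were analyzed by Newey and Robins (2018) and Cattaneo, Jansson and Ma (2019), and Coolen et al. (2017) studied overfitted Cox models by the replica method. The closest lower bounds I know are those of McGrath and Mukherjee (2022), who established a similar tradeoff for explicit wavelet estimates of a conditional covariance functional. Here the estimate is implicit and nonlinear, and the lower bound has to cover all smoothing parameters, including those that nearly interpolate.

Section 2 sets up the problem and Section 3 gives examples. Section 4 derives the upper bound (§4.1), the lower bound (§4.2 to §4.4), and an estimate with the oracle rate (§4.5). Section 5 treats data-driven smoothing parameters for periodic fractional splines, and Section 6 comments on the scope of the results.

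## 2. Formulation and Preliminaries

### 2.1. Model, estimate and loss

The data $(Z_i,X_i,\delta_i,U_i)$, $i=1,\dots,n$, are independent and identically distributed, with $X=\min(T,C)$, $\delta=I_{[T\le C]}$ and $0\le Z<C\le1$. The covariate has density $m$ on $\mathcal U$. Given $(U,Z,C)$, the life time $T>Z$ has hazard $e^{\eta_0(t,U)}$ from time $Z$ on, where $\eta_0=f_0+g_0$. The estimate $(\hat f,\hat g)$ minimizes

$$-\frac1n\sum_{i=1}^n\Big\{\delta_i\big(f(X_i)+g(U_i)\big)-\int_{Z_i}^{X_i}e^{f(t)+g(U_i)}dt\Big\}+\frac{\lambda_T}2J_T(f)+\frac\lambda2J_U(g)\tag{2.1}$$

over $f\in\mathcal H_T$ and $g\in\mathcal H_U$, where $J_T(f)=\int_0^1\ddot f^2$. Two baselines are treated together.

* *Cubic spline:* $\mathcal H_T=\{f:J_T(f)<\infty\}$, with oracle rate $\tau_n=n^{-4/5}$.
* *Gompertz:* $\mathcal H_T$ consists of the linear functions, with $\tau_n=n^{-1}$.

Since $f$ is identified only up to a constant, put $b=e^f/\int_0^1e^f$ and $B(t)=\int_0^tb$. The losses are

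$$D=\int_0^1(\hat b-b_0)\log(\hat b/b_0),\qquad \Delta=\sup_t|\hat B(t)-B_0(t)|.$$

Pinsker's inequality gives $\Delta\le\int|\hat b-b_0|\le D^{1/2}$. The risk is $E\min(D,1)$, with $D=\infty$ if (2.1) has no minimizer.

Let $\mathcal P$ be the class of distributions, with the given $m$, for which $f_0\in\mathcal H_T$, $g_0\in\mathcal H_U$,

$$\max\{\|f_0\|_\infty,\|g_0\|_\infty,J_T(f_0),J_U(g_0)\}\le1,$$

and $P(Z<t\le C\mid U=u)\ge1/8$ for all $u$ and $0<t\le1$. Throughout, $n$ is large. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $\lambda$ or the member of $\mathcal P$.

### 2.2. Smoothness assumptions

Let $\phi_1=1,\phi_2,\dots$ be orthonormal in $L_2(m)$ and let $0=\rho_1\le\rho_2\le\cdots$. The space $\mathcal H_U$ consists of the functions $g=\sum g_\nu\phi_\nu$ with $\sum(1+\rho_\nu)g_\nu^2<\infty$, and $J_U(g)=\sum\rho_\nu g_\nu^2$.

**Assumption B.1.** $1+\rho_\nu\asymp\nu^r$ for some $r>1$.

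**Assumption B.2.** $\sum_{\nu\le k}\phi_\nu^2(u)\lesssim k$ for all $k$ and $u$.

B.1 is the two-sided form of Gu's A.2. His A.3 and A.4 are not used. Write

$$d=\max(1,\lambda^{-1/r}),\qquad d_n=n^{2/(r+2)},\qquad \epsilon_n=d_n/n=d_n^{-r/2}=n^{-r/(r+2)}.$$

Summing $\phi_\nu^2(u)/(1+\lambda\rho_\nu)$ over dyadic blocks gives

$$\|g\|_\infty^2\lesssim d\Big\{\int g^2m+\lambda J_U(g)\Big\}.\tag{2.2}$$

Conversely, B.1 and (2.2) imply B.2.

On the time axis, $\{\psi_\nu\}$ is the $L_2$-orthonormal basis of $\mathcal H_T$ that diagonalizes $J_T$. In the cubic case its eigenvalues satisfy $1+\sigma_\nu\asymp\nu^4$, and (2.2) holds for $J_T$ with $r=4$.

### 2.3. Martingale structure and inequalities

Let $N_i(t)=I_{[X_i\le t,\delta_i=1]}$, $Y_i(t)=I_{[Z_i<t\le X_i]}$ and $dM_i=dN_i-Y_ie^{\eta_0(t,U_i)}dt$. Define

$$\bar M(h)=\frac1n\sum_i\int h(t,U_i)dM_i,\qquad \bar A(h)=\frac1n\sum_i\int h(t,U_i)Y_ie^{\eta_0(t,U_i)}dt.$$

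Put $V_n(h,h')=\bar A(hh')$ and $V=EV_n$, and abbreviate $V(h,h)$ to $V(h)$. Then $E\bar M(h)=0$ and $E\bar M(h)^2=V(h)/n$ (Fleming and Harrington (1991), Chapter 2). On $\mathcal P$, the at-risk probability $\tilde S(t,u)=E[Y(t)\mid U=u]$ is at least $s_0=e^{-e^2}/8$, so $V(h)\asymp\iint h^2m$.

Two further results are needed. First, let $\Theta_i$ be i.i.d. centered symmetric matrices with $\|\Theta_i\|\le K$, $\|E\Theta_i^2\|\le\sigma^2$ and $\operatorname{tr}E\Theta_i^2\le k\sigma^2$. Hsu, Kakade and Zhang (2012) showed that

$$P\Big\{\Big\|\frac1n\sum\Theta_i\Big\|>\Big(\frac{2\sigma^2x}n\Big)^{1/2}+\frac{Kx}{3n}\Big\}\le\frac{2kx}{e^x-x-1},\qquad x>0.\tag{2.3}$$

The bound is free of dimension, so it extends to operators on a separable Hilbert space by finite rank compression.

Second, let $F$ be a function of independent observations, and let $F^{(j)}$ not involve the $j$th. For $1<q<\infty$,

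$$\|F-EF\|_{L_q}\le K_q\Big\|\Big\{\sum_j(F-F^{(j)})^2\Big\}^{1/2}\Big\|_{L_q}.\tag{2.4}$$

Indeed, if $E_j$ conditions on the first $j$ observations, the martingale differences of $F$ are $(E_j-E_{j-1})(F-F^{(j)})$. Now apply Burkholder's (1973) square function inequality and Stein's (1970) inequality $\|\{\sum(E_jF_j)^2\}^{1/2}\|_{L_q}\le K_q\|\{\sum F_j^2\}^{1/2}\|_{L_q}$, which holds for arbitrary $F_j$ and any filtration.

## 3. Examples

The first two examples are penalties. The third is the design used for the lower bounds.

**Example 1.** *Thin-plate splines.* Let $\mathcal U\subset R^p$ be a bounded Lipschitz domain, with $m$ bounded away from zero and infinity. Let $J_U$ be the thin-plate penalty of order $l>p/2$. Then B.1 holds with $r=2l/p$ (Utreras (1988)). The Sobolev interpolation inequality gives (2.2), and hence B.2.

**Example 2.** *Periodic fractional splines.* Let $\mathcal U$ be the circle of length one, $m=1$, $1<r<2$, and

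$$J_U(g)=\int_0^1\int_{-\infty}^\infty\frac{\{g(u+x)-g(u)\}^2}{|x|^{1+r}}\,dx\,du.$$

The eigenfunctions are sinusoids, with eigenvalues proportional to the $r$th power of the frequency. Thus B.1 and B.2 hold. Three more properties will be used.

(F1) $J_U(g,\Psi(g))\ge0$ for nondecreasing locally Lipschitz $\Psi$.

(F2) A function supported on an arc of length $1/k$, with Lipschitz constant $O(k)$, has $J_U\lesssim k^{r-1}$.

(F3) For disjoint arcs $I$ of length $1/k$, $\sum_I(\operatorname{osc}_Ig)^2\lesssim k^{1-r}J_U(g)$.

The first two follow directly from the definition. The third is the fractional Morrey inequality (Di Nezza, Palatucci and Valdinoci (2012), §8), rescaled to each arc.

**Example 3.** *Two entry cohorts.* Take $f_0=0$ and any $g_0$ allowed in $\mathcal P$. Let $Z\in\{0,1/2\}$ and $C=Z+1/2$. Given $U$, the exposure $R=X-Z$ is an exponential variable of rate $e^{g_0(U)}$ censored at $1/2$, and is independent of $Z$. Put

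$$s(u)=\frac{E[R^2\mid U=u]}{2E[R\mid U=u]}\in(0,1/4),\qquad I_+(u)=I_{[g_0(u)>0]},$$

and choose the entry distribution so that

$$E[Z\mid U=u]+s(u)=5/16+I_+(u)/8.\tag{3.1}$$

Then $P(Z=1/2\mid U=u)\in[1/8,7/8]$, so the distribution belongs to $\mathcal P$. Call it $P[g_0]$. The term $I_+/8$ makes high risk items enter late, so that the two biases point in the same direction.

## 4. Asymptotic Theory

### 4.1. Error of the linear approximation

Two problems are analyzed at once. In the first, $\mathcal K=\mathcal H_T+\mathcal H_U$ and the penalty is $\Pi=\tau_nJ_T+\lambda J_U$. In the second, $f_0=0$ is known, $\mathcal K=\mathcal H_U$ and $\Pi=\lambda J_U$. Give $\mathcal K$ the norm $\|h\|^2=V(h)+\Pi(h)$, and define $\xi,\beta\in\mathcal K$ by

$$\langle\xi,h\rangle=\bar M(h),\qquad\langle\beta,h\rangle=\Pi(\eta_0,h).$$

Then $\eta_0+\xi-\beta$ is the linear approximation of Gu (1996, §4.1).

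**Lemma 4.1.** *Suppose that $\|h\|_\infty^2\lesssim L\|h\|^2$ on $\mathcal K$, where $1\le L\le n^{2/3}/\log^2n$, and that $\|\beta\|_\infty^2+LV(\beta)\to0$. There is an event $\Omega$ with $P(\Omega^c)\le n^{-2}$ on which the minimizer $\hat\eta=\eta_0+\xi-\beta+v$ exists, $V_n(h)\le2\|h\|^2$ for $h\in\mathcal K$, and $|(\hat\eta-\eta_0)(t,U_i)|\le1$ for all $t$ and $i$. Moreover,*

$$E[\|v\|^2;\Omega]\le O(L^2/n^2)+o(V(\beta)).$$

**Proof.** Write $\xi=n^{-1}\sum\zeta_i$, where $\langle\zeta_i,h\rangle=\int h(t,U_i)dM_i$. The $\zeta_i$ are independent and centered, with

$$\|\zeta_i\|^2\lesssim L,\qquad\|\zeta_i\|_\infty\lesssim L,\qquad E\zeta_i(t,u)^2\lesssim L.$$

Likewise $V_n$ is represented by an average $\bar Q$ of independent positive operators $Q_i$. They satisfy $\operatorname{tr}Q_i\lesssim L$, $Q=EQ_i\le I$ and $EQ_i^2\lesssim LQ$.

Put $\omega=(L/n)^{1/2}\log n$. Let $\Omega$ be the event that

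$$\max\Big\{\|\xi\|,\ \|\bar Q-Q\|,\ \max_i\sup_t|\xi(t,U_i)|\Big\}\le\omega,\qquad V_n(\beta)\le2V(\beta)+n^{-1}\log^2n.$$

Each bound fails with probability $o(n^{-2})$. For the first use the bounded differences inequality, for the second use (2.3), and for the last use Bernstein's inequality. For the third, condition on item $i$, whose own contribution is $O(L/n)$, and apply Bernstein's inequality on a time grid of mesh $1/n$. The grid suffices because $\xi$ has Lipschitz constant $O(n^{2/5}\|\xi\|)$ in $t$.

Let $h_1=\xi-\beta$ and $h=h_1+v$ for a generic $v$. The derivative of the objective at $\eta_0+h$ in the direction $v$ is

$$(V_n+\Pi)(v)+(V_n-V)(h_1,v)+\bar A\{(e^h-1-h)v\}.$$

On $\Omega$, if $\|v\|\le cL^{-1/2}$ with $c$ a small constant, then $|h(t,U_i)|\le1$. Using $|e^h-1-h|\le2h_1^2+2v^2$, the derivative is at least

$$\|v\|^2/2-\varrho\|v\|,\qquad\varrho=\|(\bar Q-Q)h_1\|+3\bar A(h_1^4)^{1/2}.$$

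On $\Omega$ one has $\varrho\lesssim\omega^2+V(\beta)^{1/2}+V_n(\beta)^{1/2}=o(L^{-1/2})$. By convexity the minimizer exists and has $\|v\|\le2\varrho$.

It remains to bound $E\varrho^2$. The terms in $\beta$ contribute $O\{(L/n+\|\beta\|_\infty^2)V(\beta)\}$. Conditioning on item $i$ and expanding the fourth power gives $E\bar A(\xi^4)\lesssim L^2/n^2$. Finally,

$$(\bar Q-Q)\xi=n^{-2}\sum_{i,j}(Q_i-Q)\zeta_j.$$

Off the diagonal, terms belonging to different unordered pairs are orthogonal, so this part has second moment $O(L^2/n^2)$. The diagonal part has variance $O(L^3/n^3)$. Its mean has norm $O(L/n)$, because $|\langle EQ_1\zeta_1,h\rangle|\lesssim L\,E\bar A(|h|)\lesssim L\|h\|$. ∎

Apply the lemma to the first problem with $\lambda=\epsilon_n^2$ and $L=\max(d_n,n^{1/5})$. Here $\|\beta\|^2\le\Pi(\eta_0)\le\tau_n+\epsilon_n^2$, and $r>1$ ensures the hypotheses.

Let $h_T$ denote the time component of $h$, centered so that $\int h_T=0$. The functional $h\mapsto\int h_T\psi_\nu$ has squared norm $O\{(1+\tau_n\sigma_\nu)^{-1}\}$. Therefore

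$$E\int\xi_T^2\lesssim n^{-1}\sum_\nu(1+\tau_n\sigma_\nu)^{-1}\lesssim\tau_n.$$

On $\Omega$ the oscillation of $\hat f-f_0$ is at most 2, so

$$D\lesssim\int(\hat\eta-\eta_0)_T^2\lesssim\int\xi_T^2+\|\beta\|^2+\|v\|^2.$$

Taking expectations gives the upper bound.

**Theorem 4.1.** *Under* B.1 *and* B.2, *the choice $\lambda_T=\tau_n$, $\lambda=n^{-2r/(r+2)}$ gives*

$$\sup_{\mathcal P}E\min(D,1)\lesssim\tau_n+n^{-2r/(r+2)}.$$

### 4.2. The slope score

In §4.2 to §4.4 the data follow some $P[g_0]$. Write $a=n\lambda$ and, from now on, $h_i=h(U_i)$ for $h\in\mathcal H_U$. Let $g$ minimize (2.1) with $f$ fixed at its true value 0. Put $W_i=e^{g_i}$, $\bar W=n^{-1}\sum W_i$ and $\mu_i=R_iW_i$. Then

$$aJ_U(g,h)=\sum_i(\delta_i-\mu_i)h_i,\qquad h\in\mathcal H_U.\tag{4.1}$$

In particular, $\sum\mu_i=\sum\delta_i\le n$.

Call the sample *regular* if no nonzero member of the null space of $J_U$ vanishes at all the failures. The objective is then coercive and strictly convex, so $g$ exists uniquely. The null space is finite dimensional, so irregular samples have exponentially small probability. For them set $W_i=\mu_i=0$.

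The score for the unpenalized direction $f(t)=t$, evaluated at this fit, is

$$S=\frac1n\sum_i(\delta_iX_i-\mu_i\bar t_i),\qquad\bar t_i=Z_i+R_i/2.$$

It satisfies $|S|\le1$ and does not involve $\lambda_T$. The same score vanishes at the joint estimate, so a large $S$ forces a large baseline error.

**Lemma 4.2.** *For a regular sample and any $\lambda_T$, $|S|\le(1+2\bar W^{1/2})D^{1/2}$.*

**Proof.** Normalize so that $e^{\hat f}=\hat b$. Put

$$\hat R_i=\int_{Z_i}^{X_i}d\hat B,\qquad\hat\mu_i=\hat R_ie^{\hat g_i},\qquad\hat t_i=\hat R_i^{-1}\int_{Z_i}^{X_i}t\,d\hat B.$$

Then $\hat g$ solves (4.1) with exposures $\hat R_i$, and

$$\sum\delta_iX_i=\sum\hat\mu_i\hat t_i.\tag{4.2}$$

Let $z_i=\log(\hat\mu_i/\mu_i)$ and $\ell_i=\log(\hat R_i/R_i)$. Subtracting the two versions of (4.1) at $h=\hat g-g$ gives

$$\sum\mu_i(e^{z_i}-1)(z_i-\ell_i)\le0.$$

For all real $z$ and $\ell$,

$$(e^z-1)(z-\ell)\ge2(e^{z/2}-1)^2-2(e^\ell-1)\ell.$$

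To check this, use $(x-y)\log(x/y)\ge4(x^{1/2}-y^{1/2})^2$. The case $z\ell\le0$ is immediate. If $z\ell>0$, the left side is at least $4(e^{z/2}-e^{\ell/2})^2-(e^\ell-1)\ell$, and the triangle inequality finishes the check. Hence

$$\sum(\hat\mu_i^{1/2}-\mu_i^{1/2})^2\le\sum W_i(\hat R_i-R_i)\ell_i\le n\bar WD,$$

where the last step is Jensen's inequality for $(x-1)\log x$ on $(Z_i,X_i]$. The Cauchy-Schwarz inequality now gives $\sum|\hat\mu_i-\mu_i|\le2n(\bar WD)^{1/2}$.

Next, $\hat t_i$ and $\bar t_i$ are the means of two distributions on an interval of length $R_i$, whose total variation distance is at most $R_i^{-1}\int|\hat b-1|$. So $|\hat t_i-\bar t_i|\le D^{1/2}$. By (4.2), $nS=\sum(\hat\mu_i-\mu_i)\hat t_i+\sum\mu_i(\hat t_i-\bar t_i)$, and the lemma follows. ∎

### 4.3. Overfitting bias

Let $\Gamma=n^{-1}\sum_i(\delta_i-\mu_i)I_+(U_i)$. The next bound uses no expansion in the sample size, and so holds however small $\lambda$ is.

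**Lemma 4.3.** *There is a constant $c>0$ such that, for every $P[g_0]$ and every $\lambda>0$,*

$$ES\ge E\Gamma/8+c\min(d,n)/n,\qquad E[\bar W;\min_iR_i\ge n^{-3}]\lesssim\log n.$$

**Proof.** For a regular sample define

$$[h,h']=aJ_U(h,h')+\sum\mu_ih_ih_i',\qquad G_i=\sup_hh_i^2/[h,h]\le1/\mu_i.$$

Set $G_i=0$ otherwise. If the $\log R_i$ move with velocities $\dot\ell_i$ while the $\delta_i$ stay fixed, the implicit function theorem applied to (4.1) gives

$$[\dot g,h]=-\sum\mu_i\dot\ell_ih_i.\tag{4.3}$$

Write $s=s(U_1)$ and $q(x)=x^2/2-sx$. The first summand of $nS$ equals

$$(\delta_1-\mu_1)(Z_1+s)+\delta_1(R_1-s)-W_1q(R_1).$$

The fit does not involve the $Z_i$. So by (3.1) the first term has mean $E\Gamma/8$, up to an exponentially small error from irregular samples. Given $U_1$, the second has mean $e^{g_0(U_1)}E[q(R_1)\mid U_1]=0$.

For the third term, fix $U_1$ and the other items, and write $W_1=\varphi(R_1)$. By (4.3), $\varphi'=-W_1^2G_1$ on $(0,1/2)$. At $1/2$ the failure turns into a censoring, and $\varphi$ jumps down. Indeed, if $h$ is the fit with the failure minus the fit with the censoring, (4.1) expresses $h_1$ as $aJ_U(h)$ plus nonnegative terms. Both statements remain valid under the convention for irregular samples.

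Let $H(x)=-E[q(R_1);R_1\le x\mid U_1]$ for $x<1/2$. It is of order $x^2$ near 0, increases up to $2s$, and then decreases to $q(1/2)P(R_1=1/2\mid U_1)>0$. Thus $H(x)\gtrsim x^2$, uniformly for $|g_0(U_1)|\le1$. Since $q(R_1)$ is centered, Fubini's theorem shows that the conditional mean of $-W_1q(R_1)$ is

$$\int_0^{1/2}H(x)\{-\varphi'(x)\}dx+H(\tfrac12-)\{\varphi(\tfrac12-)-\varphi(\tfrac12)\}.$$

By exchangeability,

$$-EW_1q(R_1)\gtrsim n^{-1}E\sum_i\delta_i\mu_i^2G_i.\tag{4.4}$$

Put $k=\lfloor\min(d,n)\rfloor$ and $x_i=(\phi_1(U_i),\dots,\phi_k(U_i))^T$. Then $Ex_ix_i^T=I$ and $|x_i|^2\lesssim k$. With probability at least $1/2$, the sample is regular, at least $c_1n$ failures have $|x_i|^2\ge k/2$, and

$$\sum_i\log(1/R_i)\lesssim n,\qquad\sum_{i,j}(x_i^Tx_j)^2\lesssim n^2k.$$

Work on this event. Comparing the objective at $g$ and at 0 gives

$$\sum\delta_i(\mu_i-\log\mu_i)\le\sum\{R_i+\log(1/R_i)\}\lesssim n.$$

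The summands on the left are nonnegative. So half of those $c_1n$ failures have $\mu_i\ge c_2$, for some constant $c_2>0$. Let $\Xi$ be the sum of $x_ix_i^T$ over them. Then $\operatorname{tr}\Xi\gtrsim nk$ and $\operatorname{tr}\Xi^2\lesssim n^2k$.

The matrix $\Sigma$ of $[\cdot,\cdot]$ on the span of $\phi_1,\dots,\phi_k$ has trace $a\sum_{\nu\le k}\rho_\nu+\sum\mu_i|x_i|^2\lesssim nk$, and $G_i\ge x_i^T\Sigma^{-1}x_i$. By the Cauchy-Schwarz and Hölder inequalities,

$$\sum\delta_i\mu_i^2G_i\gtrsim\operatorname{tr}(\Xi\Sigma^{-1})\ge\frac{(\operatorname{tr}\Xi^{1/2})^2}{\operatorname{tr}\Sigma}\ge\frac{(\operatorname{tr}\Xi)^3}{\operatorname{tr}\Xi^2\operatorname{tr}\Sigma}\gtrsim k.$$

With (4.4), this gives the first assertion.

For the second, $x\varphi(x)$ is nondecreasing on $(0,1/2)$ because $\mu_1G_1\le1$. Since $E\mu_1\le1$, it follows that $E\varphi(1/4)\lesssim1$. Now integrate the bound $W_1\le4\mu_1+\varphi(1/4)/(4R_1)$ over $R_1\ge n^{-3}$. ∎

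### 4.4. Confounding bias and the lower bound

**Lemma 4.4.** *There is a constant $\kappa>0$ and, for each large $n$, a function $g_0$ such that the following holds under $P[g_0]$ whenever $d\le\kappa d_n$: $E\Gamma\gtrsim\epsilon_n$, and $P(\bar W>e)\le n^{-2}$.*

**Proof.** Let $k=\lceil d_n\rceil$ and

$$g_0=c_0\epsilon_nk^{-1/2}\sum_{k<\nu\le2k}\pm\phi_\nu,$$

with the constant $c_0$ so small that $J_U(g_0)\le1$. By B.2, $\|g_0\|_\infty\lesssim\epsilon_nk^{1/2}\to0$, and the average of $\int g_0^4m$ over the signs is $O(\epsilon_n^4)$. Fix signs attaining this bound. Hölder's inequality and $\int g_0m=0$ give $\int g_0I_+m\gtrsim\epsilon_n$.

Consider the second problem of §4.1, with $L=d$. The function $g_*=g_0-\beta$ satisfies $\langle g_*,h\rangle=V(g_0,h)$. On $\mathcal H_U$, the form $V$ has weight $1-\exp(-e^{g_0}/2)$ relative to $m$, which is constant up to $o(1)$. Also $g_0$ involves only indices above $k$, and $\lambda\rho_k\gtrsim\kappa^{-r}$. Hence

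$$\|g_*\|\lesssim\epsilon_n\{\kappa^{r/2}+o(1)\}.$$

It follows that $V(\beta)\lesssim\epsilon_n^2$ and $\|\beta\|_\infty\lesssim\epsilon_nk^{1/2}$. So Lemma 4.1 applies, and gives the assertion on $\bar W$. It also follows that $V(\beta,I_+)\ge c_3\epsilon_n$ for all small $\kappa$, with $c_3>0$ independent of $\kappa$.

For regular samples in $\Omega$,

$$\begin{aligned}\Gamma&=\bar M(I_+)-\bar A\{(e^{g-g_0}-1)I_+\}\\&=\bar M(I_+)-V_n(\xi,I_+)+V_n(\beta,I_+)+O\{\|v\|+\|\xi\|^2+V_n(\beta)\}.\end{aligned}$$

The first three terms have means $0$, $O(d/n)$ and $V(\beta,I_+)$. For the second, only the diagonal of the double sum contributes. These terms and $\Gamma$ are $O(d)$ for every sample, so the exceptional events are negligible. Thus $E\Gamma\ge c_3\epsilon_n-O(d/n)-o(\epsilon_n)$. Since $d/n\le\kappa\epsilon_n$, a small $\kappa$ suffices. ∎

By Lemma 4.2 and the Cauchy-Schwarz inequality, any event $\mathcal E$ with $P(\mathcal E^c)\lesssim n^{-2}$ satisfies

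$$ES\lesssim\{E\min(D,1)\}^{1/2}\{1+E[\bar W;\mathcal E]\}^{1/2}+n^{-2}.\tag{4.5}$$

There are three ranges of $\lambda$.

(i) If $d\le\kappa d_n$, take $g_0$ from Lemma 4.4 and $\mathcal E=\{\bar W\le e\}$. Lemma 4.3 gives $ES\gtrsim\epsilon_n$.

(ii) If $\kappa d_n<d\le d_n\log n$, take $g_0=0$, so that $\Gamma=0$ and $\beta=0$. Lemma 4.3 gives $ES\gtrsim\epsilon_n$, and Lemma 4.1 allows the same $\mathcal E$.

(iii) If $d>d_n\log n$, take $g_0=0$ and $\mathcal E=\{\min R_i\ge n^{-3}\}$. Lemma 4.3 gives $ES\gtrsim\epsilon_n\log n$ and $E[\bar W;\mathcal E]\lesssim\log n$.

In each range, (4.5) yields $E\min(D,1)\gtrsim\epsilon_n^2$.

Finally, every estimate has maximum risk at least of order $\tau_n$. Indeed, in the submodel $g_0=0$, $Z=0$, $C=1$, the Kullback-Leibler divergence between two samples is $O(n\int(f-f')^2)$, and $D$ dominates the squared Hellinger distance. So the usual bump construction applies in the cubic case, and the two-point bound in the Gompertz case (Tsybakov (2009), Chapter 2). The main result is now established.

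**Theorem 4.2.** *Assume* B.1 *and* B.2. *For all large $n$, every nonrandom $\lambda>0$, and every choice of $\lambda_T>0$, possibly data-dependent,*

$$\sup_{\mathcal P}E\min(D,1)\gtrsim\tau_n+n^{-2r/(r+2)}.$$

*By Theorem* 4.1, *this is the exact order of the best maximum risk.*

### 4.5. A balanced estimate

The term $n^{-2r/(r+2)}$ can be avoided by not fitting $g$ at all. The device is minimax kernel balancing (Hirshberg, Maleki and Zubizarreta (2019)), which Pham et al. (2023) applied to survival data.

For each $t$, let $\alpha(t)\in[0,1/s_0]^n$ be the minimizer of least Euclidean norm of

$$\sup\Big\{\Big|\frac1n\sum_i(\alpha_iY_i(t)-1)e^{h(U_i)}\Big|:\ \|h\|_\infty\le1,\ J_U(h)\le1\Big\},$$

and let $\iota(t)$ be the minimum. The weights depend only on the covariates and the current risk set, so they are predictable.

By (2.2), $h(u)$ is the inner product of $h$ with a representer $\Phi_u$, both of bounded norm. Hence $e^{h(u)}=\sum_l\langle h^{\otimes l},\Phi_u^{\otimes l}\rangle/l!$ is again an inner product of bounded vectors. At the feasible point $\alpha_i=1/\tilde S(t,U_i)$, the supremum is therefore bounded by a multiple of the norm of an average of independent, bounded, centered vectors. So $E\iota(t)^2\lesssim1/n$.

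Define $\check\Lambda(t)=n^{-1}\sum\int_0^t\alpha_idN_i$, and put $b_*=e^{f_0}n^{-1}\sum e^{g_0(U_i)}$. This is a random multiple of $b_0$ with values in $[e^{-2},e^2]$, and

$$d\check\Lambda=b_*dt+O(\iota(t))dt+n^{-1}\sum\alpha_idM_i.$$

By Doob's inequality, $\check\Lambda/\check\Lambda(1)$ estimates $B_0$ with $E\Delta^2\lesssim1/n$. (Use any distribution function if $\check\Lambda(1)=0$.)

In the Gompertz case, take the slope in $[-2,2]$ that best matches the mean of this distribution. Then $ED\lesssim1/n$. In the cubic case, $\int\psi_\nu d\check\Lambda$ estimates $\int\psi_\nu b_*$ with mean square error $O(1/n)$, and $J_T(b_*)\lesssim1$. Sum the series over $\nu\le n^{1/5}$, clip it to $[e^{-2},e^2]$, and normalize. Then $ED\lesssim n^{-4/5}$.

**Theorem 4.3.** *Under* B.1 *and* B.2, *the minimax risk over $\mathcal P$ has order $\tau_n$, and $B_0$ can be estimated with $\sup_{\mathcal P}E\Delta^2\lesssim1/n$.*

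## 5. More on Examples

**Example 1.** *Thin-plate splines* (continued). For a penalty of order 3 in five covariates, $r=6/5$. Gu's rate is $n^{-6/11}$. The best rate of the method for a cubic spline baseline is $n^{-3/4}$, and the minimax rate is $n^{-4/5}$. For the usual penalty of order 2 in three covariates, $r=4/3$. There even a Gompertz baseline has best maximum risk of order $n^{-4/5}$ instead of $n^{-1}$.

**Example 2.** *Periodic fractional splines* (continued). Theorem 4.2 leaves open whether a data-driven $\lambda$ might do better, and its unfavorable distribution changes with $n$. Both points can be settled for this penalty.

For each $j\ge2$ choose $\lfloor2^j/j^2\rfloor$ dyadic arcs of length $2^{-j}$, with all the arcs disjoint. This is possible because $\sum_{j\ge2}j^{-2}<1$. Put

$$g_0(u)=c_02^{-jr/2}\sin(2\pi2^ju)\quad\text{on the arcs of level }j,\tag{5.1}$$

and $g_0=0$ elsewhere. At most two arcs contribute to any difference $g_0(u+x)-g_0(u)$, so (F2) gives $J_U(g_0)\lesssim c_0^2\sum j^{-2}$. Fix $c_0$ so that $P[g_0]\in\mathcal P$. A sample is now regular as soon as it contains a failure.

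*Contraction.* Suppose $g$ and $g'$ solve (4.1) with the same $a$ and the same exposures $R_i\ge0$, but with real numbers $y_i$ and $y_i'$ in place of $\delta_i$. Subtract the equations and take $h=\min\{1,(g-g')_+/x\}$. Using (F1) and letting $x\downarrow0$,

$$\sum(\mu_i-\mu_i')_+\le\sum(y_i-y_i')_+.\tag{5.2}$$

This is the argument of Brezis and Strauss (1973). It shows that raising a count lowers no $\mu_i$, and that $\sum|\mu_i-\mu_i'|\le\sum|y_i-y_i'|$.

A solution for $(\delta_i,R_i,a)$ also solves the problem with exposures $R_i'$, parameter $a'$ and counts $R_i'W_i+(a'/a)(\delta_i-\mu_i)$. Applying (5.2) to a change of exposures, a change of $\lambda$, and the deletion of item $j$ at fixed $a$ gives

$$\sum|\hat\mu_i-\hat R_iW_i|\le\sum|\hat R_i-R_i|W_i,\tag{5.3}$$

$$|S(\lambda')-S(\lambda)|\le2|\lambda'/\lambda-1|,\qquad\sum_{i\ne j}|\mu_i-\mu_i^{(j)}|\le|\delta_j-\mu_j|.\tag{5.4}$$

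Taking $h=e^g$ in (4.1) gives $\sum R_iW_i^2\le\sum\delta_iW_i$, and taking $h=-e^{-g}$ gives $\sum\delta_i/W_i\le\sum R_i$. By the Cauchy-Schwarz and Hölder inequalities,

$$\sum R_iW_i^2\le\sum\frac{\delta_i}{R_i},\qquad\sum W_i\le\sum\frac1{R_i},\qquad\sum\delta_i\mu_i^{-1/3}\le n^{1/3}\Big(\sum R_i^{-1/2}\Big)^{2/3}.\tag{5.5}$$

**Lemma 5.1.** *For the function* (5.1), $\inf_{\lambda>0}ES(\lambda)\gtrsim\epsilon_n(\log n)^{-8}$.

**Proof.** Couple the models with covariate effects $\theta g_0$, $0\le\theta\le1$, by setting $R_i=\min(T_i^*e^{-\theta g_0(U_i)},1/2)$ with standard exponential $T_i^*$. Keep $I_+$ fixed. At $\theta=0$, rotation invariance makes $E[\delta_1-\mu_1\mid U_1]$ constant, and hence zero. So $E\Gamma(0)=0$.

As $\theta$ grows, $\Gamma$ has finitely many jumps. At each, either an item with $I_+=1$ becomes a failure, or an item with $I_+=0$ ceases to be one. In the first case the $\mu_i$ rise, by a total of one. In the second they fall. Every jump of $\Gamma$ is therefore nonnegative.

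Between jumps, (4.3) holds with $\dot\ell_i=-\delta_ig_0(U_i)$. Let $\chi$ minimize $aJ_U(\chi)+\sum\mu_i\{\chi_i-I_+(U_i)\}^2$, so that $[\chi,h]=\sum\mu_iI_+(U_i)h_i$. Clipping to $[0,1]$ increases neither term, so $0\le\chi\le1$. Comparison with 0 gives $J_U(\chi)\le1/\lambda$. Consequently,

$$n\dot\Gamma=-[\chi,\dot g]-\sum\mu_iI_+(U_i)\dot\ell_i=\sum\delta_i\mu_i|g_0(U_i)|\,|I_+(U_i)-\chi_i|\ge0.\tag{5.6}$$

Thus $E\Gamma(1)\ge0$ for every $\lambda$.

Choose $k=2^j\in[d_n,2d_n)$, and let $pk$ be the number of arcs of level $j$, so that $p\asymp(\log n)^{-2}$. Let $K$ be a large constant. If $\lambda k^r<K/p$, then $d\gtrsim pk$, and Lemma 4.3 gives $ES\gtrsim p\epsilon_n$.

Suppose instead that $\lambda k^r\ge K/p$. By (F3), $\chi$ oscillates by at most $1/3$ on at least half of the arcs of level $j$. Each such arc has two subarcs of length $1/(3k)$, on which the sine is at least $1/2$ and at most $-1/2$, respectively. Throughout one of the two, $|I_+-\chi|\ge1/3$.

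For each $\theta$, with probability at least $1/2$, all the subarcs of level $j$ contain at least a constant multiple of $n/k$ failures, and $\sum R_i^{-1/2}\lesssim n$. Then at least a constant multiple of $pn$ failures have $|g_0|\,|I_+-\chi|\gtrsim\epsilon_n$. By (5.5), only $O(nx^{1/3})$ failures have $\mu_i\le x$, so half of the former have $\mu_i\gtrsim p^3$. Hence (5.6) gives $E\dot\Gamma\gtrsim p^4\epsilon_n$. Integrate over $\theta$ and apply Lemma 4.3. ∎

**Lemma 5.2.** *For the function* (5.1), *with probability tending to one, $\inf_{\lambda>0}S(\lambda)\gtrsim\epsilon_n(\log n)^{-8}$.*

**Proof.** By (5.4), deleting item $j$ changes $nS$ by at most $2(1+\mu_j)$. Compare the fit with the one for the counts $\delta_iI_{[R_i>1/n]}$. By (5.2) and (5.5),

$$\Big(\sum\mu_i^2\Big)^{1/2}\le\Big(\sum R_i^{-1}I_{[R_i>1/n]}\Big)^{1/2}+\sum I_{[R_i\le1/n]}.$$

The first sum on the right has independent terms in $[0,n]$ and mean $O(n\log n)$. The second is binomial with bounded mean. So (2.4) gives

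$$\|S-ES\|_{L_q}\le K_q(\log n/n)^{1/2}$$

for every fixed $q>1$. Since $r<2$, this is smaller than $\epsilon_n$ by a power of $n$. Apply Markov's inequality with large $q$ at $n^2$ geometrically spaced points of $[n^{-7},n^2]$, and use (5.4) between them. With Lemma 5.1, the claim follows on that interval.

Outside the interval, use

$$aJ_U(g)=\sum(\delta_i-R_ie^{g_i})g_i\le\sum\{1+\log(1/R_i)\}=O_p(n),$$

where the bound is free of $\lambda$. If $\lambda\ge n^2$, then $g$ has oscillation $O_p(1/n)$, so $\mu_i=\{1+O_p(1/n)\}R_i\sum\delta_l/\sum R_l$.

If $\lambda\le n^{-7}$, note that the $U_i$ are $n^{-3}$ apart with probability tending to one. By (F2), there is a bump $h$ with $J_U(h)\lesssim n^3$ that equals 1 at $U_i$ and 0 at the other covariates. Then (4.1) and the Cauchy-Schwarz inequality give $\max_i|\delta_i-\mu_i|=O_p(1/n)$. So $S$ varies by only $O_p(1/n)$ over each outer range. ∎

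It remains to pass from $S$ to $\Delta$. By (4.2),

$$nS=\sum(\hat\mu_i-\hat R_iW_i)\hat t_i+\sum W_i\int_{(Z_i,X_i]}t\,d\{\hat B(t)-t\}.$$

Here $|\hat R_i-R_i|\le2\Delta$, and integration by parts bounds each integral by $2\Delta$. Thus (5.3) and (5.5) give, for all smoothing parameters at once,

$$|S|\le4\Delta\,n^{-1}\sum R_i^{-1}=\Delta\,O_p(\log n).\tag{5.7}$$

The argument also applies when $\hat g$ minimizes the minus log partial likelihood, divided by $n$, plus $\lambda J_U/2$. Take Breslow's estimate $d\hat B=\sum dN_i/\sum Y_ie^{\hat g_i}$, with the constant in $\hat g$ fixed by $\hat B(1)=1$, and put $\hat t_i=0$ if $\hat R_i=0$. Then (4.2) is an identity, and the partial likelihood score equation is (4.1) with exposures $\hat R_i$. Combining (5.7) with Lemma 5.2 gives the last result.

**Theorem 5.1.** *In Example* 2, *with $1<r<2$, let the data follow the fixed distribution $P[g_0]$ defined by* (5.1). *With probability tending to one,*

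$$\Delta\ge n^{-r/(r+2)}(\log n)^{-10}$$

*holds simultaneously for the minimizers of* (2.1) *at all $\lambda,\lambda_T>0$, and for the normalized Breslow estimates based on penalized partial likelihood at all $\lambda>0$.*

No rule for choosing the smoothing parameters, even one that knows the truth, makes these estimates of $B_0$ root-$n$ consistent. The balanced estimate of §4.5 is root-$n$ consistent under the same distribution.

## 6. Remarks

The lower bounds use the time component only through the score equation (4.2). The term $n^{-2r/(r+2)}$ therefore cannot be removed by switching to another baseline penalty that leaves linear log hazards unpenalized.

The unfavorable designs have delayed entry, a fixed length of follow-up, and an entry probability that is discontinuous in the covariate. Entry and censoring times are thus dependent on each other, while the martingale structure used by Gu (1996) is intact. If the design were known to vary smoothly with the covariate, a better exponent might be attainable. The overfitting bias would remain, since Lemma 4.3 produces it with no covariate effect and no confounding.

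The results concern the exact minimizer of (2.1), not its approximation with knots at the failures. For general penalties, the lower bound is proved for nonrandom $\lambda$. The extension to data-driven $\lambda$ rests on (F1), which thin-plate penalties of order two and higher do not satisfy, and I have not proved it for them.
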